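# A SHORT PROOF OF THE SHEVLYAKOV–LEE THEOREM ON LEAST INFORMATIVE EXPONENTIAL-POWER DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shevlyakov and Lee described the minimizer of Fisher information for location among the spherically symmetric exponential-power densities with exponent $q\ge1$, subject to

(i) a lower bound on the density at the center, and
(ii) an upper bound on the variance.

It is Gaussian, Laplace, or of an intermediate exponent, according to the ratio of the bounds. We obtain all three branches, in every dimension, from one convexity argument and the Cauchy–Schwarz inequality. The same argument gives uniqueness of the minimizer and the minimax variance property of the corresponding $L_p$-norm estimator in this class. Two misprints in the equations for the middle branch are corrected.

*Mathematics Subject Classification.* Primary 62F35, secondary 62H12.
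*Key words and phrases.* Least informative density, Fisher information, multivariate location, $L_p$-norm estimators, moment comparison.

## 1. Introduction

In the minimax theory of robust estimation, the central step is to find the density of smallest Fisher information in a given class (*cf.* Huber [5, 6]). For univariate densities with a bounded variance and a central value bounded from below, the solution passes from the Gaussian to the Laplace density as the variance bound grows (*cf.* Vil'chevskiy & Shevlyakov [10]). Shevlyakov & Lee [9, Theorem 2.1] gave a multivariate counterpart within the exponential-power family.

Their argument, the only earlier one known to us, starts from a closed expression for Fisher information in gamma functions and has three parts.

(i) For the Laplace branch, the scale is eliminated and the derivative of the information in the exponent is asserted to be positive.
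(ii) For the Gaussian branch, a theorem of Luneva [8] is quoted.
(iii) For the two restrictions together, the active ones are listed zone by zone.

To complete this route, one has to verify the sign in (i). One must also show that in the middle zone the minimum makes both restrictions equalities, and that these equalities have only one solution. Since the family is not convex, this does not follow formally from the solutions under each restriction alone.

In this paper, we replace the three parts by a single comparison between the proposed minimizer and an arbitrary competitor. The central value, the total mass and the variance of an $m$-variate density $f(r)$ are, up to constants, the moments of $-f'$ of orders $0$, $m$ and $m+2$. The Cauchy–Schwarz inequality bounds Fisher information from below through two moments of intermediate orders, and convexity controls those two. Fisher information is never evaluated or differentiated, and no result of [8] or [9] is used.

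Both tools are of known types. The Cauchy–Schwarz step is the classical information bound for $M$-estimators (*cf.* Huber [6]). Logarithmic concavity of a moment ratio in its order goes back to Karlin, Proschan & Barlow [7] and Borell [2]; see Fradelizi, Li & Madiman [4, Section 3] for a version in which the value at the origin is the moment of order zero. Eskenazis, Nayar & Tkocz [3, Lemma 11] compared moments of univariate exponential-power laws by counting the crossings of their densities. Our contribution is to observe that a comparison of this kind, proved directly below, yields the whole theorem.

## 2. Problem Statement and Main Result

Let $m\ge1$ and $r=|\mathbf x|$, $\mathbf x\in\mathbb R^m$. Denote by $\mathcal F$ the family of densities

$$
f_q(r;\beta)=\frac{q\,\Gamma(m/2)}{2\pi^{m/2}\beta^m\,\Gamma(m/q)}\exp\left(-\frac{r^q}{\beta^q}\right),\qquad q\ge1,\quad\beta>0. \tag{2.1}
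$$

It contains the Laplace densities $L(r;\beta)=f_1(r;\beta)$ and the Gaussian densities $g(r;\sigma)=f_2(r;\sqrt2\,\sigma)$. Let $\omega$ be the volume of the unit ball. Under $f=f_q(\cdot\,;\beta)$, each coordinate has variance

$$
\sigma^2(f)=\omega\int_0^\infty r^{m+1}f(r)\,dr=\frac{\beta^2\,\Gamma(\frac{m+2}{q})}{m\,\Gamma(m/q)}. \tag{2.2}
$$

The Fisher information matrix for location is $\omega I(f)\mathbf E$, where $\mathbf E$ is the identity matrix and

$$
I(f)=\int_0^\infty\left[\frac{f'(r)}{f(r)}\right]^2f(r)\,r^{m-1}\,dr .
$$

Given $a,\overline\sigma>0$, the problem is to minimize $I(f)$ over

$$
\mathcal F_{12}=\left\{f\in\mathcal F:\ f(0)\ge 1/(2a^m),\ \ \sigma^2(f)\le\overline\sigma^2\right\}.
$$

For $f=f_q(\cdot\,;\beta)$ and $s\ge0$, put

$$
M_f(s)=-\int_0^\infty r^sf'(r)\,dr=f(0)\,\beta^s\,\Gamma(1+s/q), \tag{2.3}
$$

where the integral is evaluated by the substitution $t=(r/\beta)^q$. Integration by parts gives $M_f(s)=s\int_0^\infty r^{s-1}f(r)\,dr$ for $s>0$. Therefore

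$$
M_f(0)=f(0),\qquad M_f(m)=\frac1\omega,\qquad M_f(m+2)=\frac{m+2}{\omega}\,\sigma^2(f). \tag{2.4}
$$

With an exponent $p\ge1$ we associate the orders

$$
u=m+p-2,\qquad v=m+2p-2 .
$$

For $1\le p\le 2$ they satisfy $0\le u\le m\le v\le m+2$.

**Proposition 1.** *Let $h=f_p(\cdot\,;b)$ with $1\le p\le2$, and let $f=f_q(\cdot\,;\beta)$ with $q\ge1$. Suppose that*

$$
f(0)\ge h(0)\ \text{ if } p<2,\qquad\text{and}\qquad \sigma^2(f)\le\sigma^2(h)\ \text{ if } p>1. \tag{2.5}
$$

*Then $M_f(u)\ge M_h(u)$ and $M_f(v)\le M_h(v)$.*

*Proof.* For $p=2$ we have $u=m$ and $v=m+2$, so the claim is immediate from (2.4). Let $p<2$ and $\ell=\log(M_f/M_h)$. Then $\ell(m)=0$. By (2.3) and the standard series $(\log\Gamma)''(x)=\sum_{k\ge0}(x+k)^{-2}$ (*cf.* Abramowitz & Stegun [1, 6.4.10]),

$$
\ell''(s)=\sum_{k=1}^\infty\left[\frac1{(s+kq)^2}-\frac1{(s+kp)^2}\right].
$$

If $q\ge p$, then $\ell$ is concave, and $\ell(0)\ge0$ by (2.4) and (2.5). If $q<p$, then $\ell$ is convex, and $\ell(m+2)\le0$ because $p>1$. In either case, since $\ell(m)=0$, we get $\ell\ge0$ on $[0,m]$ and $\ell\le0$ on $[m,m+2]$. Hence $\ell(u)\ge0\ge\ell(v)$. □

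**Proposition 2.** *Under the assumptions of Proposition 1, $I(f)\ge I(h)$, with equality only for $f=h$.*

*Proof.* Apply the Cauchy–Schwarz inequality to the functions $-f'/f=qr^{q-1}/\beta^q$ and $r^{p-1}$ with the weight $f(r)r^{m-1}$. This gives

$$
M_f(u)^2\le I(f)\,M_f(v)/v, \tag{2.6}
$$

with equality exactly when $q=p$. Together with Proposition 1, it yields

$$
I(f)\ \ge\ \frac{v\,M_f(u)^2}{M_f(v)}\ \ge\ \frac{v\,M_h(u)^2}{M_h(v)}\ =\ I(h).
$$

If $I(f)=I(h)$, then $q=p$. A change of scale now gives $I(f)=(b/\beta)^2I(h)$, so $\beta=b$. □

**Theorem 2.1** (Shevlyakov & Lee [9])**.** *Let $m\ge1$ and $a,\overline\sigma>0$, and put*

$$
\phi_1(m)=\frac{2^{2/m}}{2\pi},\qquad
\phi_2(m)=\frac{m+1}{(4\pi)^{(m-1)/m}\,\Gamma^{2/m}(\frac{m+1}2)},\qquad
\beta_1=a\sqrt{\frac{\phi_2(m)}{m+1}} .
$$

*Then $\phi_1(m)<\phi_2(m)$, and the unique minimizer of Fisher information in $\mathcal F_{12}$ is*

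$$
f^*(r)=\begin{cases}
g(r;\overline\sigma), & \text{for } \overline\sigma^2/a^2\le\phi_1(m),\\
f_{\alpha^*}(r;\beta^*), & \text{for } \phi_1(m)<\overline\sigma^2/a^2\le\phi_2(m),\\
L(r;\beta_1), & \text{for } \overline\sigma^2/a^2>\phi_2(m).
\end{cases}
$$

*In the middle branch, $(\alpha^*,\beta^*)$ is the unique solution with $1\le\alpha^*<2$ of*

$$
\frac{\overline\sigma}{a}=\frac{(\alpha^*)^{1/m}\,\Gamma^{1/m}(m/2)\,\Gamma^{1/2}(\frac{m+2}{\alpha^*})}{\sqrt{\pi m}\;\Gamma^{1/2+1/m}(m/\alpha^*)},\qquad
\beta^*=\frac{m^{1/2}\,\overline\sigma\,\Gamma^{1/2}(m/\alpha^*)}{\Gamma^{1/2}(\frac{m+2}{\alpha^*})}, \tag{2.7}
$$

*and $\alpha^*=1$ only at the endpoint $\overline\sigma^2/a^2=\phi_2(m)$.*

*Proof.* By Proposition 2, a density $h\in\mathcal F_{12}$ with exponent $p\in[1,2]$ is the unique minimizer as soon as

$$
h(0)=1/(2a^m)\ \text{ if } p<2,\qquad\text{and}\qquad\sigma^2(h)=\overline\sigma^2\ \text{ if } p>1. \tag{2.8}
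$$

It remains to exhibit such an $h$. By (2.1), the density $h_p=f_p(\cdot\,;b_p)$ has central value $1/(2a^m)$ when

$$
b_p=\frac a{\sqrt\pi}\left(\frac{p\,\Gamma(m/2)}{\Gamma(m/p)}\right)^{1/m}.
$$

The duplication formula $\Gamma(\frac m2)\Gamma(\frac{m+1}2)=2^{1-m}\sqrt\pi\,\Gamma(m)$ shows that $b_1=\beta_1$. By (2.2), the function $\rho(p)=\sigma^2(h_p)/a^2$ is continuous, and

$$
\rho(2)=\frac{b_2^2}{2a^2}=\phi_1(m),\qquad \rho(1)=\frac{(m+1)b_1^2}{a^2}=\phi_2(m).
$$

If $\overline\sigma^2/a^2\le\phi_1(m)$, then $g(0;\overline\sigma)=(2\pi\overline\sigma^2)^{-m/2}\ge1/(2a^m)$, and we take $h=g(\cdot\,;\overline\sigma)$. If $\overline\sigma^2/a^2\ge\phi_2(m)$, then $\sigma^2(h_1)\le\overline\sigma^2$, and we take $h=h_1$. By uniqueness of the minimizer, no value of $\overline\sigma^2/a^2$ falls under both cases. Thus $\phi_1(m)<\phi_2(m)$.

In the middle zone, continuity gives a root $\alpha^*\in[1,2)$ of $\rho(\alpha^*)=\overline\sigma^2/a^2$, which can equal $1$ only at the right endpoint. We take $h=h_{\alpha^*}$. Every such root yields the unique minimizer, so there is just one. Finally, by (2.2), the equations (2.7) say that $\rho(\alpha^*)=\overline\sigma^2/a^2$ and that $f_{\alpha^*}(\cdot\,;\beta^*)$ has variance $\overline\sigma^2$, that is, $\beta^*=b_{\alpha^*}$. □

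Equations (2.7) express that both restrictions are equalities, which is also how the middle branch is characterized in the proof in [9]. The formulas printed there contain two misprints. The first lacks the factor $\Gamma^{1/m}(m/\alpha^*)$ in the denominator; for $m=1$ and $\alpha^*\to2$ it would give $\overline\sigma^2/a^2\to2$ instead of $\phi_1(1)=2/\pi$. The second has $\Gamma^{1/2}(\frac{m+2}{\alpha^*})$ in the numerator.

The statistical consequence stated in [9, Corollary 2.1] needs no further inequality. The $L_p$-norm estimator minimizes $\sum_i|\mathbf x_i-\theta|^p$ and has the score function $\psi(\mathbf x)=r^{p-2}\mathbf x$. Its asymptotic covariance matrix under $f\in\mathcal F$ is given by the usual expression for $M$-estimators,

$$
\mathbf V(p,f)=\mathbf A^{-1}\mathbf B\mathbf A^{-1},\qquad
\mathbf A=-\int\psi\,(\nabla f)^{T}d\mathbf x,\qquad \mathbf B=\int\psi\,\psi^{T}f\,d\mathbf x .
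$$

**Corollary 2.1.** *Let $p^*$ be the exponent of $f^*$. For all $f\in\mathcal F_{12}$ and $p\ge1$,*

$$
\mathbf V(p^*,f)\le\mathbf V(p^*,f^*)\le\mathbf V(p,f^*).
$$

*Proof.* In polar coordinates, $\mathbf A=\omega M_f(u)\mathbf E$ and $\mathbf B=\omega v^{-1}M_f(v)\mathbf E$, whence

$$
\mathbf V(p,f)=\frac{M_f(v)}{\omega\,v\,M_f(u)^2}\,\mathbf E .
$$

Since $f^*$ satisfies (2.8), the left inequality follows from Proposition 1 with $h=f^*$. The right one follows from (2.6) for $f=f^*$, which holds for every $p\ge1$ and is an equality for $p=p^*$. □

## 3. Concluding remarks

The two results with a single restriction, Propositions 1 and 2 of [9], are by-products of this proof. They are the cases $p=1$ and $p=2$ of our Proposition 2, in each of which (2.5) imposes only one condition.

The proof also explains the three branches. The bound on the central value controls the moment of order $u$, and the bound on the variance controls the moment of order $v$. At $p=2$ the order $u$ coincides with $m$, and at $p=1$ the order $v$ does. That moment is then fixed by the total mass, and one restriction suffices.

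The parametric form of the competitor $f$ enters through the constant sign of $\ell''$. Like the theorem of [9], the results above concern the family (2.1). They make no claim about the class of all spherically symmetric densities, where the middle branch has a different form already for $m=1$ (*cf.* Vil'chevskiy & Shevlyakov [10]).
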